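# Random Sequence Scans Can Be Slower Than Random Scans: Counterexamples and the Sharp Cubic Loss for Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs sampler with $d$ components can choose components independently (random scan) or visit them in a fresh random order in each sweep (random sequence scan). Johnson, Jones and Neath suggested that the first should converge no faster than the second. We compare the $L^2$ convergence rates of the uniform versions of these scans at equal numbers of updates, and show that the suggested ordering is false. For every $\lambda\in(0,1)$ there is a strictly positive target on a finite product space for which random scan has exponential rate at least $\lambda$ per $d$ updates, while random sequence scan has rate less than $\lambda$. We also determine the worst possible loss for slowly converging samplers. Over all dimensions and all Gibbs samplers with random scan spectral gap at least $\lambda/d$, the infimum of the random sequence rate is $\lambda-\lambda^3/24+o(\lambda^3)$ as $\lambda\to0$. The lower bound holds on general state spaces for all reversible, positive semidefinite component updates.

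## 1. Introduction

Suppose that a target distribution $\varpi$ on $\mathsf X_1\times\cdots\times\mathsf X_d$ is explored with kernels $P_1,\ldots,P_d$, where $P_i$ changes only component $i$. In $d$ steps, a uniform random scan repeats some components and misses about a third of them. A sweep in a uniformly random order costs the same and misses none. It is therefore natural to expect the sweep to do at least as well.

Johnson, Jones and Neath (2013) studied when uniform and geometric ergodicity pass from one scan to another. They closed by suggesting that random scan should converge no faster than random sequence scan. They did not fix a cost normalization. We use uniform selection probabilities and compare one sweep with $d$ random scan steps. For reversible updates the suggestion then reads
$$\|P_{\rm RQ}\|\le\|P_{\rm RS}\|^d,\tag{1}$$
with operator norms taken on the mean-zero functions in $L^2(\varpi)$.

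**Example 1.** For the Gibbs sampler with independent components, $\|P_{\rm RQ}\|=0$ and $\|P_{\rm RS}\|^d=(1-1/d)^d$. In contrast, we will construct a strictly positive target on a finite product space whose Gibbs sampler has $\|P_{\rm RS}\|^d<0.369$ and $\|P_{\rm RQ}\|>0.379$.

Most earlier comparisons concern a fixed order. Qin and Jones (2022) treat two components. Chlebicka, Łatuszyński and Miasojedow (2025) show that the existence of a spectral gap for a Gibbs sampler does not depend on the scan. Roberts and Rosenthal (2015) and He et al. (2016) show that fixed orders can be much slower than random scan. The bounds of Gaitonde and Mossel (2024) and Kwon (2026) hold for every order, and hence for $P_{\rm RQ}$, but they allow a loss of order $d^2$ in cost.

Inequality (1) is also a case of the matrix arithmetic–geometric mean conjecture of Recht and Ré (2012). That conjecture holds for two and three factors (Recht and Ré, 2012; Zhang, 2018) and fails in general (Lai and Lim, 2020; De Sa, 2020). Liu (2026) proves it for contractions within $O(d^{-1/2})$ of the identity, which excludes Gibbs updates. The known counterexamples do not settle (1). A Gibbs sampler always has $d(1-\|P_{\rm RS}\|)\le1$, and the simplex examples of De Sa and Liu, scaled to be contractions, violate this constraint.

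For coordinate descent, Kim, Lee and Yun (2025) show that permutations help on a symmetric class of quadratics. Li and Sun (2026) show that permuted and independent sampling have the same worst-case order of complexity for smooth strongly convex objectives. We know of no earlier counterexample to (1), and of no earlier determination of the worst-case loss.

Section 2 sets up notation and Section 3 states the results. Section 4 constructs the counterexamples. The remaining proofs are in the supplement at the end of the paper.

## 2. Component-Wise Updates

Let $d\ge2$ and assume that $\varpi$ is not a point mass. Write $L_0^2(\varpi)$ for the square-integrable functions with mean zero. Call the updates *positive* if each $P_i$ is reversible and positive semidefinite. Gibbs updates are orthogonal projections, so they are positive. So are Metropolis–Hastings independence updates, and reversible updates that hold with probability at least $1/2$. The two kernels of interest are
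$$P_{\rm RS}=\frac1d\sum_{i=1}^dP_i,\qquad P_{\rm RQ}=\frac1{d!}\sum_\sigma P_{\sigma(1)}\cdots P_{\sigma(d)}.$$

Both kernels are reversible, so their norms on $L^2_0(\varpi)$ are their geometric convergence rates in $L^2$. On a finite space these are also the rates in total variation. Define
$$\Lambda=d(1-\|P_{\rm RS}\|),\qquad \mu_{\rm RS}=-d\log\|P_{\rm RS}\|,\qquad \mu_{\rm RQ}=-\log\|P_{\rm RQ}\|.$$
Then (1) says that $\mu_{\rm RQ}\ge\mu_{\rm RS}$.

Put $Q_i=I-P_i$ and $H=\sum_iQ_i$. For positive updates, $\Lambda$ is the bottom of the spectrum of $H$ on $L_0^2(\varpi)$. Testing $H$ on a function of one component shows that $\Lambda\le1$. Consequently
$$\Lambda\le\mu_{\rm RS}\le\Lambda+\Lambda^2/d.\tag{2}$$

We will also consider arbitrary self-adjoint operators $0\le Q_i\le I$ on a real Hilbert space $\mathcal H$. In that setting $H=\sum_i Q_i$, and $M$ denotes the average of $(I-Q_{\sigma(1)})\cdots(I-Q_{\sigma(d)})$ over all permutations $\sigma$.

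## 3. Convergence Rates Under Random Sequence Scans

### 3.1 Failure of the ordering

**Theorem 1.** *For every $\lambda\in(0,1)$ there are $d$ and a strictly positive distribution on a product of $d$ finite sets whose Gibbs sampler satisfies*
$$\mu_{\rm RQ}\le\lambda e^{-\lambda^2/400}<\lambda\le\Lambda\le\mu_{\rm RS}.$$
*There is also such a distribution with $\mu_{\rm RQ}<0.97\,\mu_{\rm RS}$.*

The proof first constructs projections with these properties. The next result turns them into Gibbs updates.

**Proposition 1.** *Let $0<\lambda<1$ and $r>0$. Let $Q_1,\ldots,Q_d$ be orthogonal projections on a Euclidean space. Suppose that the least eigenvalue of $H$ exceeds $\lambda$ and that the largest eigenvalue of $M$ exceeds $r$. Then some strictly positive distribution on a product of $d$ finite sets has a Gibbs sampler with $\Lambda>\lambda$ and $\|P_{\rm RQ}\|>r$.*

### 3.2 The worst possible loss

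Let $\mu_*(\lambda)$ be the infimum of $\mu_{\rm RQ}$ over all $d$ and all Gibbs samplers with $\Lambda\ge\lambda$.

**Theorem 2.** *As $\lambda\to0$,*
$$\mu_*(\lambda)=\lambda-\frac{\lambda^3}{24}+o(\lambda^3).$$
*The same expansion holds if the infimum is taken over all samplers with positive updates, or only over Gibbs samplers with strictly positive targets on finite product spaces.*

Thus the two scans have the same worst-case rate through second order, uniformly in the dimension and the target. Since the infimum is nondecreasing in $\lambda$, Theorem 2 also gives $\mu_{\rm RQ}\ge c\Lambda$ for all positive updates, with an absolute constant $c>0$.

The last result makes the comparison directly with $\mu_{\rm RS}$. It shows that a slowly converging counterexample needs many components.

**Theorem 3.** *There are absolute constants $\lambda_0,c,C>0$ such that every Gibbs sampler with $\Lambda\le\lambda_0$ satisfies*
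$$\mu_{\rm RQ}\ge\mu_{\rm RS}+c\Lambda/d^2-C\Lambda^3.$$
*In particular, (1) holds strictly when $0<\Lambda<c'/d$, for an absolute constant $c'>0$.*

## 4. Examples

### 4.1 A family of projections

Fix $\lambda\in(0,1]$ and $\beta>0$, and let $n$ be large. Take a Euclidean space with an orthonormal basis consisting of a vector $h$, vectors $\hat a_i$ for $i\le n$, and vectors $\hat v_{ij}$ for unordered pairs $\{i,j\}$. Put $\delta_0=\sqrt{\lambda/n}$, $\delta_1=\sqrt{\beta/n}$ and $s_k=(1+\delta_k^2)^{-1}$.

Let $\hat Q_i$ project onto the span of the mutually orthogonal vectors
$$\hat a_i+\delta_0h,\qquad \hat v_{ij}+\delta_1\hat a_j\quad(j\ne i).$$
Both update $i$ and update $j$ feed the direction $\hat v_{ij}$. Their contributions reinforce each other, and this is what slows the sweep.

Let $\mathcal K$ be spanned by $\sum_i\hat a_i$ and the $n$ vectors $\sum_{i:i\ne j}\hat v_{ij}$. Let $a_i,v_{ij}$ be the projections of the basis vectors onto $\mathcal K^\perp$, and let $Q_i$ be the compression of $\hat Q_i$ to $\mathcal K^\perp$.

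Write $f\in\mathcal K^\perp$ as $xh+a+v$, according to the three groups of basis vectors. The cross terms in $\langle f,Hf\rangle$ vanish, so for large $n$
$$\langle f,Hf\rangle=s_0(\lambda x^2+\|a\|^2)+s_1\{2\|v\|^2+(n-1)\delta_1^2\|a\|^2\}\ge s_0\lambda\|f\|^2.\tag{3}$$

By symmetry, $\langle h,Mh\rangle=\langle h,(I-Q_n)\cdots(I-Q_1)h\rangle$. We show by induction that, after $k$ factors have acted on $h$, the vector has the form
$$f=xh+\sum_{j\le k}y_ja_j+\sum_{j<l\le k}w_{jl}v_{jl}.$$
Put $Y=\sum_j y_j$, $W=\sum_{j<l}w_{jl}$ and $W_j=\sum_lw_{jl}$, and let $i=k+1$. The coordinates of $f$ along $\hat a_j$ and $\hat v_{ij}$ are
$$y_j-\frac Yn\qquad\text{and}\qquad-\frac{W_j}{n-2}+\frac{2W}{(n-1)(n-2)}.$$
Since $\sum_{j\neq i}(v_{ij}+\delta_1a_j)=-\delta_1a_i$, we obtain
$$Q_if=s_0\Big(\delta_0x-\frac Yn\Big)(a_i+\delta_0h)+s_1\sum_{j\le k}\Big(\delta_1y_j-\frac{W_j}{n-2}\Big)(v_{ij}+\delta_1a_j)-s_1\delta_1\xi a_i,$$
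where $\xi=2W/\{(n-1)(n-2)\}-\delta_1Y/n$. This completes the induction.

The same formula shows that each factor multiplies $(x,-Y/\sqrt n,W/n)^{\mathsf T}$ by one fixed matrix $I-\Gamma/n+O(n^{-2})$, where
$$\Gamma=\begin{pmatrix}\lambda&\sqrt\lambda&0\\-\sqrt\lambda&\beta-1&2\sqrt\beta\\0&-\sqrt\beta&-2\end{pmatrix}.$$
Therefore $\langle h,Mh\rangle\to m:=(e^{-\Gamma})_{11}$ as $n\to\infty$.

The compressions $Q_i$ are not projections. To obtain projections, use $\hat Q_1,\ldots,\hat Q_n$ together with $N$ copies of the projection onto $\mathcal K$, and let $N\to\infty$ with $n$ fixed. The least eigenvalue of their sum tends to that of the compressed sum in (3). With probability tending to one, no two of the $\hat Q_i$ are adjacent in a random order. Hence $\langle h,Mh\rangle$ also tends to its compressed value.

### 4.2 The resulting rates

For $\varepsilon\in(0,1]$ put
$$r_1=\lambda+\varepsilon,\qquad r_2=\lambda+(2+\lambda)/\varepsilon,\qquad\beta=r_1+r_2+3-\lambda.$$
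Then $\det(z+\Gamma)=z(z+r_1)(z+r_2)$, and $1-(e^{-t\Gamma})_{11}$ has Laplace transform $\lambda(z+\beta-2)/\det(z+\Gamma)$. With $\psi(r)=(1-e^{-r})/r$, inversion at $t=1$ gives
$$1-m=\lambda\,\frac{(2+\lambda+\varepsilon)\psi(r_1)-\varepsilon(1+\varepsilon)\psi(r_2)}{2+\lambda-\varepsilon^2}.\tag{4}$$

This expression is continuous in $\lambda$. For $\lambda<1$, run the construction with a slightly larger value of $\lambda$ and apply Proposition 1. For any $0<r<m$, this gives a strictly positive finite target with $\Lambda>\lambda$ and $\|P_{\rm RQ}\|>r$. We use three choices of $\varepsilon$.

First take $\varepsilon=\lambda/20$ and discard the term containing $\psi(r_2)$. We have
$$(\log\psi)'(r)\le-\frac12+\frac r{12},\qquad \frac{1+\varepsilon}{2+\lambda-\varepsilon^2}\le\frac12-\frac\lambda6+0.52\varepsilon.$$
It follows that
$$\log\frac{1-m}{1-e^{-\lambda}}\le-\frac\varepsilon2+\frac{\varepsilon(\lambda+\varepsilon/2)}{12}+\frac{\varepsilon(1+\varepsilon)}{2+\lambda-\varepsilon^2}\le\varepsilon\Big(0.57\varepsilon-\frac\lambda{12}\Big)<-\frac{\lambda^2}{400}.$$
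Concavity of $s\mapsto1-e^{-s}$ then gives $-\log m<\lambda e^{-\lambda^2/400}$. This proves the first assertion of Theorem 1.

Next, at $\lambda=1$ and $\varepsilon=1/2$, (4) gives $m=0.3797\ldots$, whereas $e^{-0.97}=0.3790\ldots$. Taking $\lambda$ close to $1$ proves the second assertion and the claim in Example 1.

Finally, $\varepsilon=\lambda/2$ gives $1-m=\lambda-\lambda^2/2+\lambda^3/8+O(\lambda^4)$. Hence $-\log m=\lambda-\lambda^3/24+O(\lambda^4)$, which is the upper bound in Theorem 2.

## 5. Concluding Remarks

At equal cost, random sequence scan does not always dominate random scan. However, with positive updates and small $\Lambda$, its rate falls below $\Lambda$ by a fraction of at most $(1+o(1))\Lambda^2/24$, whatever the dimension.

Some restriction on the updates is needed. If each update flips one fair bit deterministically, then random sequence scan is reducible, while random scan is irreducible.

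We have not determined $\mu_*(\lambda)$ at a fixed $\lambda$. Our counterexamples are large and were built for the purpose, so it would be interesting to know whether (1) fails for any standard statistical model.

## Supplement: Proofs

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Integrals are over $t\in[0,1]$.

### A. Proof of Proposition 1

*Step 1: conditional expectations.* Let $Z$ be a standard Gaussian vector. Conditional expectation given $(I-Q_i)Z$ acts as $(I-Q_i)^{\otimes k}$ on the $k$th Wiener chaos (Janson, 1997, Chapter 4; compare Amit, 1996). This operator is at most $(I-Q_i)\otimes I^{\otimes(k-1)}$. The lower bound on $H$ therefore holds on all mean-zero functions of $Z$, and linear functions reproduce the original operators.

Replace each conditioning $\sigma$-field by a finite subfield, generated by a label $c_i(Z)$. The conditional expectations decrease as operators, so the bound on $H$ persists. They converge strongly as the subfields increase to the original fields. So for fine enough subfields $M$ still has an eigenvalue above $r$. Its eigenfunction is a mean-zero function of $\mathbf c=(c_1,\ldots,c_d)$.

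*Step 2: coordinates.* Take a large odd prime $p$ and regard the labels as elements of $\mathbb F_p$. Let $R_1,\ldots,R_d$ be uniform on $\mathbb F_p$, independent of each other and of $\mathbf c$. Put
$$y_k=(R_k,\,c_k+R_k^2)\in\mathbb F_p^2.$$
Given $\mathbf c$, the $y_k$ are independent. The quadratic Gauss sum gives
$$|E\{\chi(y_k)\mid\mathbf c\}|\le p^{-1/2}\quad\text{for every nontrivial character }\chi.\tag{5}$$

Given $y$, choose $(s_{jk})_{j\ne k}$ in $\mathbb F_p^2$ uniformly subject to $\sum_{j:j\ne k}s_{jk}=y_k$ for each $k$. Let component $j$ be $x_j=(s_{jk})_{k\ne j}$, and let the target be the law of $x$.

The components other than $x_j$ determine $y_j$. Given those components, $x_j$ is in bijection with $(y_k)_{k\ne j}$. Thus the Gibbs update $P_j$ acts on functions of $y$ as $E(\cdot\mid y_j)$. We bound $H$ on three kinds of invariant subspace, which together span $L^2$.

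- *Functions of $\mathbf c$.* Here $P_j=E(\cdot\mid c_j)$, so we recover the operators of Step 1.

- *Functions of $y$ orthogonal to all functions of $\mathbf c$.* By conditional independence, the $P_j$ have mutually orthogonal ranges here. So $H\ge d-1\ge1$.

- *Functions $\chi(x)g(y)$, where $\chi=\prod_{j\neq k}\chi_{jk}(s_{jk})$ is a fixed character that is not a function of $y$.* In this case $\chi_{jk}\ne\chi_{lk}$ for some distinct $j,l,k$. The character $\chi^{(j)}=\chi\prod_{i\ne j}\overline{\chi_{ji}(y_i)}$ does not depend on $x_j$. So the range of $P_j$ on this subspace consists of the functions $\chi^{(j)}g(y_j)$, and likewise for $l$. Now $\chi^{(j)}\overline{\chi^{(l)}}$ is a product of characters of the $y_i$, and its $k$th factor is nontrivial. Conditioning on $\mathbf c$ and using (5) gives $\|P_jP_l\|\le p^{-1/2}$ on this subspace. Hence $H\ge2I-P_j-P_l\ge1-p^{-1/2}$.

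For large $p$ we conclude that $\Lambda>\lambda$, and that $P_{\rm RQ}$ has a nontrivial eigenvalue above $r$.

*Step 3: strict positivity.* Give each point at Hamming distance $\ell\ge1$ from the support the weight $\eta^\ell$, renormalize, and let $\eta\to0$. The Gibbs updates converge to kernels that agree with the old ones on the support and never increase the distance to it. From any other point, at least one limiting update decreases the distance with probability one.

The limiting scan matrices are therefore block triangular. They retain the old eigenvalues, and the additional eigenvalues of $P_{\rm RS}$ have modulus at most $1-1/d$. Continuity of eigenvalues completes the proof. ∎

### B. An evolution equation for the sweep

From now on, $0\le Q_i\le I$ act on $\mathcal H$, and $H\ge\lambda I$. On families $X=(X_T)$ of vectors indexed by $T\subseteq\{1,\ldots,d\}$, define
$$(\mathbf AX)_T=\sum_{i\notin T}Q_i(X_T+X_{T+i})-\sum_{i\in T}Q_i(X_{T-i}+X_T).$$
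We call $|T|$ the *level*, and write $X_i$ and $X_{ij}$ for the entries at levels one and two. The norm of a family is the root sum of squares of the norms of its entries.

We have $\mathbf A=\sum_iQ_i\otimes N_i$, where $N_i$ acts as $\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ on the $i$th factor of $(\mathbb R^2)^{\otimes d}$. The $N_i$ commute and $N_i^2=0$, so
$$(e^{-\mathbf A})_{\emptyset,\emptyset}=\sum_k\frac{(-1)^k}{k!}\sum_{i_1,\ldots,i_k\ \rm distinct}Q_{i_1}\cdots Q_{i_k}=M.$$
If $(JX)_T=(-1)^{|T|}X_T$, then $J\mathbf A$ is self-adjoint. Hence so is $Je^{-t\mathbf A}$.

Suppose that $X(0)$ is supported on levels zero and one, and let $X(t)=e^{-t\mathbf A}X(0)$. For $T\neq\emptyset$, the entry $X_T$ is a polynomial divisible by $t^{|T|-1}$. It is divisible by $t^{|T|}$ if $X(0)$ is supported on level zero. Put $q(t)=(1-t)/t$.

**Lemma 1.**

(a) *For complex $z$ with $|z-\frac34|<\frac34$, the entries of $e^{-z\mathbf A}X(0)$ at levels zero and one have norm at most $C\|X(0)\|$. Also,*
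$$\sum_{|T|\le1}\sum_{i\notin T}\int\|Q_i^{1/2}X_T\|^2\le C\|X(0)\|^2.$$

(b) *The function $R=\sum_{|T|\ge1}q^{|T|-1}\|X_T\|^2$ satisfies $R(0+)=\sum_i\|X_i(0)\|^2$ and*
$$R'\le2\sum_i\langle X_i,Q_i(X_\emptyset+X_i)\rangle.$$

(c) *$M\ge-I/3$.*

For coordinate descent, the bound in (c) is due to Sun, Luo and Ye (2020).

*Proof.* Let $X'=-z\mathbf AX$, and let $g(t)>0$ be a weight. For a pair $(T,i)$ with $i\notin T$, write $b=X_{T+i}$ and $s=X_T+b$. Then
$$\frac d{dt}\sum_Tg^{|T|}\|X_T\|^2=\sum_{(T,i)}g^{|T|}\Big\{g'\|b\|^2-2\operatorname{Re}\big(z\langle Q_is,s-(1+g)b\rangle\big)\Big\}.$$
Completing the square bounds the braces by $\{g'+(1+g)^2|z|^2/(2\operatorname{Re}z)\}\|b\|^2$.

For (a), take $1/(1+g)=1/8+3t/4$. The bound is nonpositive in the given disc, and $1/7\le g\le7$. When $z=1$ the braces are at most $-c(\|Q_i^{1/2}s\|^2+\|b\|^2)$, which gives the integral estimate.

For (b), take $z=1$ and use the weights $q^{|T|-1}$ on the positive levels. A pair with $|T|=j\ge1$ contributes at most $q^{j-1}t^{-2}\{\frac12-\frac j{j+1}\}\|b\|^2\le0$. The pairs with $T=\emptyset$ give the stated term.

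For (c), start from $f$ at level zero and take $z=1$ and $1/(1+g)=t/2$. This gives $\sum_T3^{|T|}\|X_T(\frac12)\|^2\le\|f\|^2$. Now use $\langle f,Mf\rangle=\langle X(\frac12),JX(\frac12)\rangle$. ∎

### C. A quadratic form and its positive and negative subspaces

We turn the evolution equation into a saddle point problem by pairing time $t$ with time $1-t$. This pairing goes back to Gurtin (1964). Its use here is in the spirit of the variational principles for nonreversible chains of Gaudillière and Landim (2014).

Define the symmetric bilinear forms
$$[a,b]=\int\langle a(t),b(1-t)\rangle,\qquad\tau(a,b)=[a',b]+\langle a(0),b(1)\rangle,$$
and
$$\mathcal B(X,X^*)=\sum_T(-1)^{|T|}\Big\{\tau(X_T,X^*_T)+\sum_{i\notin T}[X_T+X_{T+i},Q_i(X^*_T+X^*_{T+i})]\Big\}-\langle X_\emptyset(1),X^*_\emptyset(1)\rangle.$$
A single argument denotes the associated quadratic form. Put
$$E_j(a,b)=(-1)^j\{[a+b,a+b]-\tau(b)/(j+1)\}.$$
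Each set at level $j+1$ can be written as $T+i$ in $j+1$ ways. Hence
$$\mathcal B(X)=\tau(X_\emptyset)-\|X_\emptyset(1)\|^2+\sum_{(T,i)}\Big\{E_{|T|}(Q_i^{1/2}X_T,Q_i^{1/2}X_{T+i})+E_{|T|}\big(0,(I-Q_i)^{1/2}X_{T+i}\big)\Big\}.\tag{6}$$
It is therefore enough to study $E_j$ on scalar functions. The resulting inequalities extend to vector-valued functions coordinate by coordinate.

Write $x=2t-1$ and $\omega=t(1-t)$. Parity always refers to $x$, while $b(0)$ and $b(1)$ denote values at $t=0$ and $t=1$. Let $L_n=L_n(x)$ be the Legendre polynomials. For $j\ge1$ put $\|b\|_{(j)}^2=\int q^{j-1}|b|^2$.

Fix $\kappa\in(1/5,0.21]$, to be chosen close to $1/5$. Define parity-reversing operators $K_j$ as follows.

- On odd polynomials, $K_1L_1=0$ and $K_1L_n=-\kappa L_{n-1}$ for $n\ge3$.
- On even polynomials, $K_2L_0=0$ and $K_2\{(2n+1)L_n\}=-\frac14(2n-1)L_{n-1}$ for $n\ge2$.
- For $j\ge3$, $K_j$ is multiplication by $-x/5$ on smooth functions.

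Each $K_j$ has norm at most $1/4$ in $L^2(\omega^{j-1}dt)$. For $j=1$ this holds because $7\kappa^2/5<1/16$. For $j=2$, note that $K_2L'_{n+1}=-\frac14L_n'$ for even $n$. The $L_n'$ are orthogonal for the weight $\omega$, and their norms increase with $n$.

Let $\mathcal N_0^+$ and $\mathcal N_0^-$ be the smooth even and odd functions, respectively. For $j\ge1$ put
$$\mathcal N_j^+=\{t^{j-1}(\nu+K_j\nu):\nu\text{ has parity }(-1)^j\},\qquad\mathcal N_j^-=\{t^j\zeta:\zeta\text{ has parity }(-1)^{j+1}\}.$$

For a polynomial $p$ there is a unique decomposition
$$t^{j-1}p=F+G,\qquad F\in\mathcal N_j^+,\quad G\in\mathcal N_j^-,\quad\|F\|_{(j)}+\|G\|_{(j)}\le C\|t^{j-1}p\|_{(j)}.\tag{7}$$
To see this, let $p_\pm$ be the parts of $p$ with parity $\pm(-1)^j$. The equation $p=\nu+K_j\nu+(1+x)\zeta$ is equivalent to $(I-xK_j)\nu=p_+-xp_-$ and $\zeta=p_--K_j\nu$. It is solvable because $\|xK_j\|\le1/4$. For $j=1,2$ the solution is a polynomial, because $xK_j$ does not raise degrees.

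**Lemma 2.** *The number $\kappa$ can be chosen so that the following hold for $a\in\mathcal N_j^+$ and $b\in\mathcal N_{j+1}^+$.*

(i) *For $j=0$, put $\mathcal G(b)=-\tau(b)-\int b_{\rm odd}^2$. Then*
$$E_0(a,b)\ge\Big(\int a\Big)^2+\mathcal G(b),\qquad\mathcal G(b)\ge c\int b^2,\qquad\mathcal G(b)\ge b(1)^2-\int b^2.$$

(ii) *For $j=1$, put $v=\int b/t$. Then*
$$E_1(a,b)\ge c\big\{\|a-(\tfrac12-t)v\|_{(1)}^2+\|b-tv\|_{(2)}^2\big\}.$$

(iii) *For $j\ge2$, $E_j(a,b)\ge c\|b\|_{(j+1)}^2$.*

*For $a\in\mathcal N_j^-$ and $b\in\mathcal N_{j+1}^-$ we have instead:*

(iv) *$-E_j(a,b)\ge\frac14\|b\|_{(j+1)}^2$ for all $j\ge0$, and $-E_1(a,b)\ge\frac12\int(1-t)a^2$.*

*Proof of (i).* The expansion $L_m'=\sum(2n+1)L_n$, summed over $n=m-1,m-3,\ldots$, gives $\tau(L_m,L_n)=(-1)^{\min(m,n)}$. So if $b=\sum b_nL_n$ and $s_n=\sum_{l\ge n}b_l$, then
$$\tau(b)=s_0^2+2\sum_{n\ge1}(-1)^ns_n^2.$$

Write $b=g_1L_1+\sum_{n\ge3}g_n(L_n-\kappa L_{n-1})$, with $n$ odd, and put $r_n=\sum_{l\ge n}g_l$. Then
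$$s_0=s_1=b(1)=g_1+(1-\kappa)r_3,\qquad b(0)=-g_1-(1+\kappa)r_3.\tag{8}$$
For odd $n\ge3$ we have $s_{n-1}=(1-\kappa)r_n$ and $s_n=r_n-\kappa r_{n+2}$. Thus $s_n^2-s_{n-1}^2=\kappa(1-\kappa)(r_n^2-r_{n+2}^2)+\kappa g_n^2$. Summing, and then minimizing over $r_3$, gives
$$-\tau(b)=b(1)^2+2\kappa(1-\kappa)r_3^2+2\kappa\sum_{n\ge3}g_n^2\ \ge\ \frac{2\kappa}{1+\kappa}g_1^2+2\kappa\sum_{n\ge3}g_n^2.$$

Since $\int b_{\rm odd}^2=\sum g_n^2/(2n+1)$ and $\kappa>1/5$, both bounds on $\mathcal G$ follow. Finally, $E_0(a,b)=\int(a+b_{\rm even})^2+\mathcal G(b)$ and $\int b_{\rm even}=0$.

*Proof of (ii).* The pair $(\frac12-t,t)$ lies in $\mathcal N_1^+\times\mathcal N_2^+$. Its $E_1$-pairing with $(a,b)$ is $-\frac12\int(a+b)+\frac12\int b=0$. After subtracting a multiple of this pair, we may assume $v=0$.

Write $b=(1+x)p$ with $p=\sum(2n+1)p_nL_n$. Then $p_0=0$, and $p_{n+1}=-p_{n+2}/4$ for even $n$. We use the Legendre recurrences
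$$(2n+1)xL_n=(n+1)L_{n+1}+nL_{n-1},\qquad(2n+1)(1-x^2)L_n'=n(n+1)(L_{n-1}-L_{n+1}).$$
They show that $b$ has Legendre coefficients $b_n=np_{n-1}+(2n+1)p_n+(n+1)p_{n+1}$, and that
$$\tfrac12\tau(b)=\int\{(1-x)p(x)+(1-x^2)p'(x)\}\,p(-x)=\sum_n(-1)^n\{(2n+1)p_n^2+2(n+1)^2p_np_{n+1}\}.$$
Minimizing separately over each coefficient of $a\in\mathcal N_1^+$ gives
$$\min_aE_1(a,b)=\tfrac12\tau(b)-b_0^2-\sum_{m\ge3\ \rm odd}\frac{(b_{m-1}+\kappa b_m)^2}{D_m},\qquad D_m=2m-1-\kappa^2(2m+1).$$

Put $\mathbf p_m=(p_{m-1},p_{m+1})^{\mathsf T}$. Then $b_{m-1}+\kappa b_m=\ell_m^{\mathsf T}\mathbf p_m$, where
$$\ell_m=\tfrac14\big(7m-3+4\kappa m,\ \ \kappa(2m+3)-m\big)^{\mathsf T}.$$
The terms $n=0,1$ of $\frac12\tau(b)$, less $b_0^2$, equal $\frac74p_2^2$. For odd $m\ge3$, the terms $n=m-1,m$ equal
$$(2m-1)p_{m-1}^2-\tfrac12m^2p_{m-1}p_{m+1}+\big(\tfrac12m^2+\tfrac78m+\tfrac7{16}\big)p_{m+1}^2.$$

Let $\pi_m=(m^2-3m+7)/4$. Write $\frac74p_2^2$ as the telescoping sum $\sum(\pi_mp_{m-1}^2-\pi_{m+2}p_{m+1}^2)$ over odd $m\ge3$. We obtain
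$$\min_aE_1(a,b)=\sum_{m\ge3\ \rm odd}\mathbf p_m^{\mathsf T}\Big(S_m-\frac{\ell_m\ell_m^{\mathsf T}}{D_m}\Big)\mathbf p_m,\qquad S_m=\frac1{16}\begin{pmatrix}4m^2+20m+12&-4m^2\\-4m^2&4m^2+10m-13\end{pmatrix}.$$
Here $64\det S_m=30m^3+49m^2-35m-39$. Comparison with the trace shows that $S_m\ge cmI$.

At $\kappa=1/5$ and $m=3+k$, direct expansion gives
$$6400\,\det(S_m)\,\big(D_m-\ell_m^{\mathsf T}S_m^{-1}\ell_m\big)=576k^4+1266k^3-377k^2+4492k+11268.$$
The right side is at least $c(1+k)^4$ for $k\ge0$. For every $\kappa$, the left side is a polynomial in $k$ of degree at most four, with coefficients continuous in $\kappa$. So a bound of this form persists for some $\kappa>1/5$, which we now fix.

It follows that $\ell_m^{\mathsf T}S_m^{-1}\ell_m\le(1-c)D_m$. Hence
$$\min_aE_1(a,b)\ge c\int p^2\ge c\big(\|b\|_{(1)}^2+\|b\|_{(2)}^2\big).$$
Finally, $-[a,a]\ge c\int a^2$ on $\mathcal N_1^+$. So the minimizer $a^*$ satisfies $\|a^*\|_{(1)}\le C\|b\|_{(1)}$, and $E_1(a,b)\ge E_1(a^*,b)+c\int(a-a^*)^2$. This proves (ii).

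*Proof of (iii).* Let $\zeta$ have parity $\epsilon=\pm1$, and let $j\ge1$. For any constant $\gamma$, integration by parts gives
$$\tau\big(2t^j(1-\gamma x)\zeta\big)=2\epsilon\int\omega^{j-1}\{j(1-\gamma^2x^2)-\gamma(1-x^2)\}\zeta^2.\tag{9}$$
Write $a=t^{j-1}(\nu+K_j\nu)$ and $b=2t^j(1-x/5)\zeta$. For $j\ge3$, (9) yields
$$E_j(a,b)\ge\int\omega^{j-1}\Big(1-\frac{x^2}{25}\Big)\Big\{(\nu+x\zeta)^2+\Big(\frac{2j-2/5}{j+1}-1\Big)\zeta^2\Big\}\ge c\|b\|_{(j+1)}^2.$$

For $j=2$, it yields
$$E_2(a,b)\ge\int\omega\Big\{(\nu+\tfrac45x\zeta)^2-\big(K_2\nu+(1-\tfrac15x^2)\zeta\big)^2+\tfrac65\zeta^2\Big\}.$$
Subtract the nonnegative quantity $\frac25\int\omega\{\nu^2-16(K_2\nu)^2\}$. Then minimize pointwise, treating $\nu$ and $K_2\nu$ as free variables. The remaining coefficient of $\omega\zeta^2$ is
$$\tfrac65-\tfrac{32}{75}x^2-\tfrac{32}{27}\big(1-\tfrac15x^2\big)^2=\tfrac2{135}+\tfrac{32}{675}x^2(1-x^2)\ge\tfrac2{135}.$$

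*Proof of (iv).* Write $a=t^j\nu$ and $b=2t^{j+1}\zeta$. By (9),
$$-E_j(a,b)=\int\omega^j\{(\nu+x\zeta)^2+\zeta^2\}.$$
Both inequalities follow. ∎

### D. A stability estimate

Suppose that the top of the spectrum of $M$ is $e^{-\mu}$, with $\mu$ below a small absolute constant. We may assume that $Mf=e^{-\mu}f$ for some $f\ne0$. Indeed, passing to an ultrapower of $\mathcal H$ turns approximate eigenvalues into eigenvalues, and it preserves operator identities and inequalities (Berberian, 1962).

Let $e(t)=1+(e^\mu-1)t$ and $\theta=e'/e$. Then $\int\theta=\mu$ and $|\theta-\mu|\le C\mu^2$.

Let $U(t)=e(t)e^{-t\mathbf A}U(0)$, where $U(0)$ has entry $f$ at level zero, entries $w_i$ at level one, and no others. The equation $U'+\mathbf AU=\theta U$ gives, for every smooth family $X$,
$$\mathcal B(U,X)=\sum_T(-1)^{|T|}[\theta U_T,X_T]+\langle f-U_\emptyset(1),X_\emptyset(1)\rangle-\sum_i\langle w_i,X_i(1)\rangle.$$

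Decompose $U=F+G$, using parity at level zero and (7) at the other levels. Take $X=F-G$. Since $X_\emptyset(t)=U_\emptyset(1-t)$, we obtain
$$\begin{aligned}\mathcal B(F)-\mathcal B(G)={}&\int\theta\|U_\emptyset\|^2+\sum_{|T|\ge1}(-1)^{|T|}[\theta U_T,F_T-G_T]\\&+\langle f-U_\emptyset(1),f\rangle-\sum_i\langle w_i,2F_i(1)-U_i(1)\rangle.\end{aligned}\tag{10}$$

Two observations will be used with (10). First, $q(t)q(1-t)=1$, so the term indexed by $T$ is at most $C\mu\|U_T\|_{(|T|)}^2$ in absolute value. Second, the first two terms of (6) sum to zero for $F$ and to $-2\|G_\emptyset(1)\|^2$ for $G$.

Now take $w=0$, and write $u$ for the resulting solution. Then $u_\emptyset(0)=u_\emptyset(1)=f$, so the second line of (10) vanishes. Define
$$h=\int u_\emptyset,\qquad v_{ij}=\int F_{ij}/t,\qquad Y^2=\sum_i\int\|u_i\|^2,$$
$$N^2=Y^2+\sum_{i\ne j}\int(1-t)\big\|Q_j^{1/2}\{u_i-(\tfrac12-t)v_{ij}\}\big\|^2+\sum_{i<j}\|u_{ij}-tv_{ij}\|_{(2)}^2+\sum_{|T|\ge3}\|u_T\|^2_{(|T|)}.$$
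We write $\|v\|^2=\sum_{i<j}\|v_{ij}\|^2$.

**Lemma 3.** *We have $h\neq0$. If $f$ is scaled so that $\|h\|=1$, then*
$$\langle h,Hh\rangle+cN^2\le\mu+C\mu^3.\tag{11}$$
*Moreover, put $\bar h=\int6\omega\,u_\emptyset$. For every family $z=(z_i)$,*
$$\Big|\sum_i\langle z_i,Q_i\bar h\rangle\Big|\le CN\|z\|+C(\sqrt\mu N+N^2)^{1/2}\Big(\sum_i\langle z_i,(H-Q_i)z_i\rangle\Big)^{1/2}.\tag{12}$$

*Proof.* The level-zero equation is $u_\emptyset'=\theta u_\emptyset-Hu_\emptyset-\sum_iQ_iu_i$, with periodic boundary values. Since $\sum_i Q_i^2\le H$, the map $(y_i)\mapsto(2\pi\mathrm ik+H)^{-1}\sum_i Q_iy_i$ is a contraction for each integer $k\ne0$. Take Fourier coefficients, write $\theta u_\emptyset=\mu h+(\theta-\mu)h+\theta(u_\emptyset-h)$, and absorb the last term. This gives
$$\Big(\int\|u_\emptyset-h\|^2\Big)^{1/2}\le C(Y+\mu^2\|h\|).\tag{13}$$

Pairing the same equation with $u_\emptyset$ gives
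$$\int\langle u_\emptyset,Hu_\emptyset\rangle=\int\theta\|u_\emptyset\|^2-\sum_i\int\langle Q_iu_\emptyset,u_i\rangle.\tag{14}$$
By Cauchy–Schwarz, the left side is at most $C(\mu\|h\|^2+Y^2)$.

Apply Lemma 1(b), with the extra term $2\theta R$ coming from $e(t)$, and use $\int R=\int(1-t)R'$. This gives
$$(1-C\mu)\sum_{|T|\ge1}\|u_T\|_{(|T|)}^2\le2\sum_i\int(1-t)\langle Q_iu_\emptyset,u_i\rangle+2Y^2\le C(\sqrt\mu\|h\|Y+Y^2).\tag{15}$$

By (6) and Lemma 2, the left side of (10) is at least $\langle h,Hh\rangle+cN^2$. By (13) and (15), its right side is at most
$$(\mu+C\mu^4)\|h\|^2+C\mu^{3/2}\|h\|Y+C\mu Y^2.$$
Since $Y\le N$ and $\mu$ is small, we get $\langle h,Hh\rangle+cN^2\le(\mu+C\mu^3)\|h\|^2$. If $h=0$, then $N=0$, and (13) forces $f=0$. So $h\neq0$ and (11) holds.

For (12), integrate the level-one equation against $\varphi=6\omega$:
$$Q_i\bar h=-\int(\varphi'+\varphi\theta+\varphi Q_i)u_i+\sum_{j\ne i}\int\varphi\,Q_j(u_i+u_{ij}).$$
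In the last term write
$$u_i+u_{ij}=\{u_i-(\tfrac12-t)v_{ij}\}+(u_{ij}-tv_{ij})+\tfrac12v_{ij}.$$
By (15), $\|v\|^2\le C(\sqrt\mu N+N^2)$. Since $\varphi^2\le C(1-t)\le Cq$, Cauchy–Schwarz gives (12). ∎

### E. Proof of Theorem 3

Take $\lambda=\Lambda$. By (2), we may assume that $\lambda>0$ and $\mu=\mu_{\rm RQ}\le2\lambda$. Lemma 1(c) shows that $e^{-\mu}$ is then the top of the spectrum of $M$, so Lemma 3 applies. By (11) and (13), $N\le C\sqrt\lambda$ and $\|\bar h\|\ge1/2$.

Use $z_i=Q_i\bar h$ in (12). The $Q_i$ are projections, so $\|z\|^2=\langle\bar h,H\bar h\rangle\ge\lambda/4$. Since $H-Q_i\le dI$, (12) gives $\lambda\le Cd\sqrt\lambda N$. Thus $N^2\ge c\lambda/d^2$, and (11) yields
$$\mu\ge\lambda+c\lambda/d^2-C\lambda^3.$$
The theorem follows from (2) and the inequality $\lambda^2/d\le c\lambda/(2d^2)+\lambda^3/(2c)$. ∎

### F. Proof of Theorem 2

The upper bound was proved in Section 4.2. For the lower bound, let $\lambda\to0$ and assume $\mu=\mu_{\rm RQ}\le\lambda$, since otherwise there is nothing to prove. All error terms below are uniform in $d$ and in the operators.

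Lemmas 1(c) and 3, with $\|h\|=1$, give
$$\lambda=\mu+O(\mu^3),\qquad\langle h,Hh\rangle=\mu+O(\mu^3),\qquad N=O(\mu^{3/2}).$$
We also have $\|f\|\le C$. This follows from $f=u_\emptyset(1)$, (13) and the inequality $(\|u_\emptyset\|^2)'\le2\theta\|u_\emptyset\|^2+\sum_i\|u_i\|^2$.

To find the constant, we identify the part of level one that lies in rapidly damped modes. We then use (10) again, with an initial condition $w$ that matches this part.

*Step 1: the rapidly damped part.* Let $\Pi_i$ be the spectral projection of $H-Q_i$ onto $(\mu^{-1/2},\infty)$. Let $(1-2t)w_i$ be the projection of $\Pi_iu_i$ onto the multiples of $1-2t$ in $L^2((1-t)dt)$. Then $\Pi_iw_i=w_i$ and $\|w\|=O(\mu^{3/2})$.

Put $\xi_i=\Pi_iu_i-(1-2t)w_i$. Projection in $t$ commutes with operators on $\mathcal H$, so the second term of $N^2$ gives
$$\int(1-t)\|\xi\|^2\le\mu^{1/2}N^2=O(\mu^{7/2}).$$

We use the following elementary interpolation bound. If $\|\xi^{(k)}\|\le C$ on $[\frac12,1]$ and $\int(1-t)\|\xi\|^2\le\delta^2$ with $\delta$ small, then
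$$\sup_{[1/2,1]}\|\xi\|\le C_k\,\delta^{k/(k+1)}.\tag{16}$$
Indeed, on a subinterval of length $\ell$, Taylor's formula and equivalence of norms on polynomials of degree less than $k$ give the bound $C_k(\delta/\ell+\ell^k)$. Now take $\ell=\delta^{1/(k+1)}$.

Lemma 1(a) and Cauchy's estimates bound each fixed derivative of $\xi$ on $[\frac12,1]$. With $k=7$, (16) gives the bound $O(\mu^{49/32})$. Therefore
$$(\Pi_iu_i)_i=(1-2t)w+o(\mu^{3/2}),\quad\text{both in }L^2(dt)\text{ and at }t=1.\tag{17}$$

*Step 2: the size of $v$.* By (14), $\int\langle u_\emptyset,Hu_\emptyset\rangle=\mu+O(\mu^2)$. Subtracting $\langle h,Hh\rangle$ gives $\int\|H^{1/2}(u_\emptyset-h)\|^2=O(\mu^2)$. Hence
$$\sum_i\int\|Q_i(u_\emptyset-\bar h)\|^2=O(\mu^2),\qquad\sum_i\|Q_i\bar h\|^2\le(1+o(1))\mu.$$

Taking $z_i=(I-\Pi_i)Q_i\bar h$ in (12) shows that $\|z\|=O(\mu^{3/4})$. So in the middle expression of (15) we may replace $Q_iu_\emptyset$ by $\Pi_iQ_i\bar h$, with error $o(\mu^2)$. Now use (17) and
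$$\int(1-t)(1-2t)=\int qt^2=\tfrac16.$$
The result is
$$\|v\|^2\le2\sqrt\mu\,\|w\|+o(\mu^2).\tag{18}$$

*Step 3: changing the initial condition.* Let $U=u+Z$ be the solution of Section D with initial entries $f$ and $w$. Lemma 1(a) and (b) give
$$\int\|Z_\emptyset\|^2+\sum_{|T|\ge1}\|Z_T\|_{(|T|)}^2=O(\mu^3),\qquad\sum_i\int\|\Pi_iZ_i\|^2=O(\mu^{7/2}).$$
By (16), as in Step 1, $(\Pi_iZ_i(1))_i=o(\mu^{3/2})$.

From now on, $F+G$ denotes the decomposition of $U$. Since $1-2t\in\mathcal N_1^+$, (7) and (17) give
$$(\Pi_iF_i)_i=(1-2t)w+o(\mu^{3/2})\quad\text{in }L^2(dt).$$
Also $F_i(0)=w_i$, because $G_i(0)=0$. Apply (8) to $b=(\Pi_iF_i)_i$. We have $g_1=-w+o(\mu^{3/2})$ and $b(0)=w$, so $r_3=o(\mu^{3/2})$. Consequently
$$(\Pi_iF_i(1))_i=-w+o(\mu^{3/2}).\tag{19}$$

*Step 4: evaluating (10).* Self-adjointness of $Je^{-\mathbf A}$ gives
$$\langle f-U_\emptyset(1),f\rangle=-\langle Z_\emptyset(1),f\rangle=\sum_i\langle w_i,u_i(1)\rangle.$$
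So the second line of (10) equals $\sum_i\langle w_i,\,2u_i(1)+Z_i(1)-2F_i(1)\rangle$. Because $w_i=\Pi_iw_i$, this is $o(\mu^3)$ by (17) and Step 3.

Let $h_1=\int U_\emptyset=h+O(\mu^{3/2})$. The terms in the first line of (10) are as follows.

- Level zero contributes $\mu\|h_1\|^2+o(\mu^3)$, by (13) and the bound on $Z_\emptyset$.
- Level one and the levels above two contribute $O(\mu^4)$.
- At level two, $(U_{ij})=tv+O(\mu^{3/2})$ in $\|\cdot\|_{(2)}$, with $t\in\mathcal N_2^+$ and $\|v\|=O(\mu)$. This level therefore contributes $\mu\|v\|^2/6+o(\mu^3)$.

For the left side of (10), use (6) and Lemma 2. The form $\mathcal G$ is nonnegative and additive over orthogonal subspaces of $\mathcal H$. Hence, by the last bound in Lemma 2(i) and (19),
$$\mathcal B(F)-\mathcal B(G)\ge\lambda\|h_1\|^2+\sum_i\mathcal G(\Pi_iF_i)\ge\lambda\|h_1\|^2+\big(1-\tfrac13\big)\|w\|^2+o(\mu^3).$$

Combining these estimates with (18),
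$$(\lambda-\mu)\|h_1\|^2\le\tfrac13\mu^{3/2}\|w\|-\tfrac23\|w\|^2+o(\mu^3)\le\frac{\mu^3}{24}+o(\mu^3).$$
Since $\|h_1\|\to1$ and $\mu\le\lambda$, we conclude that $\mu\ge\lambda-\lambda^3/24-o(\lambda^3)$. Only the bounds $0\le Q_i\le I$ and $H\ge\lambda I$ were used, so this holds for all positive updates. ∎
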